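\documentclass[11pt,oneside]{amsart}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\vspan}{span}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\rat}{\mathcal{Q}}
\newcommand{\iu}{\mathrm{i}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}

\title[A short analysis of Lanczos with compression]
{A short analysis of the Lanczos method with rational Krylov compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Casulli and Simunec introduced a low-memory method for computing $f(A)\vec b$,
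with $A$ Hermitian, in which the (rational) Lanczos basis is repeatedly
compressed by small rational Krylov subspaces. They proved that the method
reproduces the Lanczos approximation when $f$ is a rational function with the
poles used for the compression, and they bounded the discrepancy for other
functions. We give a short, self-contained proof of both results under the
assumptions of their analysis: exact arithmetic, no breakdown, and compression
poles closed under complex conjugation. The proof uses the inversion formula
for a $2\times2$ block matrix, continuity in the poles and a telescoping sum.
It needs no theory of low-rank updates of matrix functions. It also replaces
the factor $4(s-1)$ in the error bound after $s\ge2$ cycles by $2s$.
\end{abstract}

\maketitle

\section{Introduction}

Many computations require the vector $f(A)\vec b$, where $A\in\C^{n\times n}$
is large and Hermitian, $\vec b\in\C^n$ is nonzero and $f$ is a scalar
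function. A standard approach is to generate an orthonormal basis $\mat Q_j$ of
a polynomial or rational Krylov subspace, with first column
$\vec b/\norm{\vec b}_2$, and to form the Lanczos approximation
\begin{equation}\label{eqn:lanczos}
  \mat Q_j f(\mat T_j)\vec e_1\norm{\vec b}_2,
  \qquad \mat T_j:=\mat Q_j^HA\mat Q_j;
\end{equation}
see \cite{Guettel13}. A short recurrence produces the columns of $\mat Q_j$,
but all of them enter \eqref{eqn:lanczos}, so slow convergence can exhaust the
available memory.

Several remedies are known; see the survey \cite{GKL20}. The two-pass method
\cite{Borici00} generates the basis twice instead of storing it. Multishift
conjugate gradients \cite{vdE02} and the method of \cite{CGMM23} work with a
rational function in place of $f$. Restarted methods \cite{FGS14} discard the
basis periodically and go on to approximate the error.

Casulli and Simunec \cite{CS} proposed to compress the basis to $k$ vectors
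after every $m$ iterations, using a rational Krylov subspace of a small
projected matrix. Let $q$ be the denominator associated with the $k$ poles of
this subspace, which are assumed to be closed under conjugation. Their main
result has two parts \cite[Propositions~4.1 and~4.2]{CS}, both in exact
arithmetic and in the absence of breakdown. If $f=p/q$ with $\deg p<k$, then
each cycle returns the corresponding Lanczos approximation. If $f$ is analytic
on the spectral interval $\W(A)$, then the output $\vec y_s$ after $s$ cycles
and the Lanczos approximation $\widehat{\vec y}_s$ satisfy
\begin{equation}\label{eqn:CS-bound}
  \norm{\widehat{\vec y}_s-\vec y_s}_2
  \le 4(s-1)\norm{\vec b}_2\min_{\deg p<k}\norm{f-p/q}_{\W(A)} .
\end{equation}

The proof in \cite{CS} rests on an exactness theorem of Beckermann,
Cortinovis, Kressner and Schweitzer for low-rank updates of matrix functions
\cite[Theorem~3.3]{BCKS21}, from which a block formula is derived in several
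steps \cite[Corollary~2.6]{CS}. The extensions of the method to Lyapunov
equations \cite[Theorem~3.1]{CHK25} and to eigenvalue problems
\cite[Lemma~2.4]{CKS26} quote that formula, and the recent survey
\cite{Survey26} also explains the method through low-rank updates. We are not
aware of a published proof that takes another route.

In this work we prove both parts directly, under the same assumptions. For a
resolvent, block inversion shows that the effect of appending vectors to a
basis depends on the old basis only through the solution of a shifted linear
system, and the compression keeps that solution. Partial fractions then cover
simple poles, and one limit covers repeated and infinite poles together. The
proof allows $\deg p\le k$ and any $f$ bounded on $\W(A)$, and for $s\ge2$ it
gives \eqref{eqn:CS-bound} with $2s$ in place of $4(s-1)$.

Section~\ref{sec:background} contains the background and the identity for a
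single compression. Section~\ref{sec:algorithm} recalls the algorithm. In
Section~\ref{sec:analysis} we prove the main results and compare the argument
with the earlier one, and Section~\ref{sec:conclusions} concludes.

\subsection{Notation}

We write $\Pi_d$ for the polynomials of degree at most $d$, with
$\Pi_{-1}=\{0\}$, and $\Pi_d/q:=\{p/q: p\in\Pi_d\}$. Removable singularities
of rational functions are understood to be removed. The interval between the
extreme eigenvalues of $A$ is $\W(A)$, and $\norm{\cdot}_{\W(A)}$ is the
supremum norm on it. The vector $\vec e_1$ is the first unit vector of the
appropriate length. For a matrix $X$ with $n$ rows and orthonormal columns we
set
\begin{equation*}
  f_X:=Xf(X^HAX)X^H,
\end{equation*}
provided that $f$ is defined at the eigenvalues of $X^HAX$. These eigenvalues
lie in $\W(A)$. With this notation, \eqref{eqn:lanczos} is
$f_{\mat Q_j}\vec b$.

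\section{Background}\label{sec:background}

We first recall the two classical tools that we need, and then describe the
effect of one compression.

\subsection{Krylov subspaces and block inversion}

\begin{definition}\label{def:krylov}
Let $S$ be a square matrix, and let
$\vec\xi_k=[\xi_0,\dots,\xi_{k-1}]$ be a list of poles in $\C\cup\{\infty\}$
that contains no eigenvalue of $S$. The \emph{denominator} of the list is
$q(x):=\prod_{\xi_j\ne\infty}(x-\xi_j)$, and the \emph{rational Krylov
subspace} generated by a vector $\vec c$ is
\begin{equation*}
  \rat(S,\vec c,\vec\xi_k):=\{\phi(S)\vec c:\phi\in\Pi_{k-1}/q\}.
\end{equation*}
\end{definition}

Appending a pole to the list can only enlarge the subspace. An infinite pole
raises the degree of the numerator and leaves $q$ unchanged, so
\begin{equation}\label{eqn:infinite-pole}
  S\,\rat(S,\vec c,\vec\xi_k)\subseteq\rat(S,\vec c,\vec\xi_{k+1})
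  \qquad\text{if }\xi_k=\infty.
\end{equation}

The second tool is block Gaussian elimination \cite[Chapter~0]{HJ13}. If $P$
is invertible, then the block matrix below is invertible if and only if the
Schur complement $\Sigma:=D-GP^{-1}F$ is invertible, and in that case
\begin{equation}\label{eqn:block-inverse}
  \begin{bmatrix}P&-F\\-G&D\end{bmatrix}^{-1}
  =\begin{bmatrix}P^{-1}&0\\0&0\end{bmatrix}
  +\begin{bmatrix}P^{-1}F\\I\end{bmatrix}\Sigma^{-1}
   \begin{bmatrix}GP^{-1}&I\end{bmatrix}.
\end{equation}

\subsection{A single compression}

The next proposition says that appending columns $W$ to a basis $V$ changes
$r_V$ by the same amount whether or not $V$ is first compressed to $VU$. It is
a form of \cite[Corollary~2.6]{CS}, and we prove it from
\eqref{eqn:block-inverse} alone.

\begin{proposition}\label{prop:compression}
Let $[V\ W]$ and $U$ have orthonormal columns, and put $S:=V^HAV$ and
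$C:=V^HAW$. Let $d\ge0$ and let $q\in\Pi_d$ be a nonzero polynomial with real
coefficients. Assume that
\begin{enumerate}
\item[(a)] $q(X^HAX)$ is invertible for $X=V$, $X=VU$ and $X=[V\ W]$;
\item[(b)] the columns of $\phi(S)C$ lie in $\vspan(U)$ for all
  $\phi\in\Pi_{d-1}/q$.
\end{enumerate}
Then $q(X^HAX)$ is also invertible for $X=[VU\ W]$, and
\begin{equation}\label{eqn:compression}
  r_{[V\ W]}-r_V=r_{[VU\ W]}-r_{VU}\qquad\text{for all }r\in\Pi_d/q .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Resolvents.} Let $z$ be a root of $q$, and write
$R_X:=X(zI-X^HAX)^{-1}X^H$. For $X=V$ and for $X=VU$, formula
\eqref{eqn:block-inverse} applied to $zI-[X\ W]^HA[X\ W]$ gives
\begin{equation}\label{eqn:schur}
\begin{gathered}
  R_{[X\ W]}-R_X=(W+R_XAW)\,\Sigma_X^{-1}\,(W^H+W^HAR_X),\\
  \Sigma_X:=zI-W^HAW-W^HAR_XAW,
\end{gathered}
\end{equation}
where $R_{[X\ W]}$ exists if and only if $\Sigma_X$ is invertible. Both
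$\Sigma_X$ and the right-hand side depend on $X$ only through $R_XAW$ and
$W^HAR_X$. We show that these two matrices are the same for $V$ and $VU$.

Since $1/(z-x)\in\Pi_{d-1}/q$, assumption (b) gives $(zI-S)^{-1}C=UY$ for some
matrix $Y$. Multiplying by $U^H(zI-S)$ yields $U^HC=(zI-U^HSU)Y$, and hence
\begin{equation*}
  R_{VU}AW=VU(zI-U^HSU)^{-1}U^HC=VUY=R_VAW.
\end{equation*}
Since $q$ is real, the same holds with $\bar z$ in place of $z$, and its
conjugate transpose is $W^HAR_{VU}=W^HAR_V$. Thus $\Sigma_{VU}=\Sigma_V$,
which is invertible by (a). This proves the invertibility claim, because $z$
was an arbitrary root, and it proves \eqref{eqn:compression} for
$r(x)=1/(z-x)$.

\emph{Simple poles.} For $r=1$, both sides of \eqref{eqn:compression} equal
$WW^H$. By partial fractions, the proposition therefore holds whenever $q$ has
$d$ distinct roots.

\emph{General poles.} Choose real polynomials $q_\nu\to q$ in $\Pi_d$, each
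with $d$ distinct roots. This is possible because the leading coefficient
times the discriminant is a nonzero polynomial in the coefficients. For large
$\nu$, let $U_\nu$ be the Gram--Schmidt orthonormalization of
$q_\nu(S)^{-1}q(S)U$. Then $U_\nu\to U$, so $(q_\nu,U_\nu)$ satisfies (a) for
large $\nu$. It also satisfies (b), as we see by multiplying $q(S)^{-1}p(S)C$,
with $p\in\Pi_{d-1}$, by $q_\nu(S)^{-1}q(S)$. Hence, for every $p\in\Pi_d$,
identity \eqref{eqn:compression} holds with $p/q_\nu$ and $U_\nu$ in place of
$r$ and $U$. All four matrices $q(X^HAX)$ are invertible, so we may let
$\nu\to\infty$.
\end{proof}

\section{Algorithm description}\label{sec:algorithm}

We now recall the method of \cite[Section~3]{CS}, in exact arithmetic. Fix
positive integers $k,m,s$ and let $M:=k+sm$. The following assumptions are in
force from here on.

The \emph{outer} poles $\vec\theta_M=[\theta_0,\dots,\theta_{M-1}]$ are not
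eigenvalues of $A$, and they satisfy $\theta_0=\infty$ and
$\theta_{k+im}=\infty$ for $1\le i<s$. There is no breakdown, that is, the
nested subspaces $\rat_j:=\rat(A,\vec b,\vec\theta_j)$ have dimension $j$ for
$j\le M$. The rational Lanczos process generates their orthonormal bases
$\mat Q_j=[\vec q_1\ \cdots\ \vec q_j]$, with
$\vec q_1=\vec b/\norm{\vec b}_2$. We partition
$\mat Q_M=[Q_1\ \cdots\ Q_s]$, where $Q_1$ has $k+m$ columns and the other
blocks have $m$, and we set
\begin{equation*}
  T_i:=Q_i^HAQ_i\quad(i\le s),\qquad
  \vec b_i:=Q_i^HA\vec q_{k+im+1}\quad(i<s).
\end{equation*}

The \emph{inner} poles $\vec\xi_k$ are closed under complex conjugation,
counting multiplicities, so their denominator $q$ is real. They may be
repeated or infinite. As Definition~\ref{def:krylov} requires, they are not
eigenvalues of the matrices $S_1,\dots,S_{s-1}$ below.

The first cycle sets
\begin{equation*}
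  V_1:=Q_1,\quad S_1:=T_1,\quad \vec v_1:=\vec e_1\norm{\vec b}_2,\quad
  \vec y_1:=V_1f(S_1)\vec v_1 .
\end{equation*}
For $i=1,\dots,s-1$, let $\vec c_i$ be $\vec b_i$ preceded by as many zeros as
are needed to match the order of $S_i$. Cycle $i+1$ computes an orthonormal
basis $U_i$ of $\rat(S_i,\vec c_i,\vec\xi_k)$, forms
\begin{equation*}
  V_{i+1}:=[V_iU_i\ \ Q_{i+1}],\quad
  S_{i+1}:=\begin{bmatrix}U_i^HS_iU_i&U_i^H\vec c_i\vec e_1^H\\
     \vec e_1\vec c_i^HU_i&T_{i+1}\end{bmatrix},\quad
  \vec v_{i+1}:=\begin{bmatrix}U_i^H\vec v_i\\ \vec 0\end{bmatrix},
\end{equation*}
and updates the approximation by
\begin{equation}\label{eqn:update}
  \vec y_{i+1}:=\vec y_i-V_iU_if(U_i^HS_iU_i)U_i^H\vec v_i
  +V_{i+1}f(S_{i+1})\vec v_{i+1}.
\end{equation}

These small matrices and vectors are projections of $A$ and $\vec b$. Indeed,
by induction, the columns of $V_i$ are orthonormal and lie in $\rat_{k+im}$.
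By \eqref{eqn:infinite-pole}, for $i<s$ we have
\begin{equation*}
  \vec x^HA\vec q_h=0\qquad\text{for }\vec x\in\rat_{k+im}
  \text{ and }h\ge k+im+2 .
\end{equation*}
So only the first column of $V_i^HA[Q_{i+1}\ \cdots\ Q_s]$ can be nonzero. For
$i=1$ this column is $\vec b_1$. For $i>1$, the same relation with $i-1$ in
place of $i$ gives $(V_{i-1}U_{i-1})^HA\vec q_{k+im+1}=\vec 0$, so the column
is $\vec b_i$ preceded by zeros. Thus
\begin{equation}\label{eqn:coupling}
  V_i^HA\,[Q_{i+1}\ \cdots\ Q_\ell]=\vec c_i\vec e_1^H,
  \qquad 1\le i<\ell\le s .
\end{equation}
From \eqref{eqn:coupling} and $Q_{i+1}^H\vec b=\vec 0$ we obtain
$S_i=V_i^HAV_i$ and $\vec v_i=V_i^H\vec b$ by induction. Summing the updates
\eqref{eqn:update} then gives
\begin{equation}\label{eqn:closed-form}
  \vec y_\ell=\sum_{i=1}^{\ell}f_{V_i}\vec b
  -\sum_{i=1}^{\ell-1}f_{V_iU_i}\vec b,\qquad 1\le\ell\le s .
\end{equation}

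\section{Analysis and comparison with existing proofs}\label{sec:analysis}

We compare $\vec y_\ell$ with the Lanczos approximation
$\widehat{\vec y}_\ell:=f_{\mat Q_{k+\ell m}}\vec b$ obtained from the same
number of outer iterations.

\subsection{Theoretical results}

We begin with rational functions.

\begin{proposition}\label{prop:exact}
Under the assumptions of Section~\ref{sec:algorithm}, let $f\in\Pi_k/q$ and
$1\le\ell\le s$. Then $\vec y_\ell=\widehat{\vec y}_\ell$ whenever both
vectors are defined, and in particular whenever $f$ has no pole in $\W(A)$.
\end{proposition}

\begin{proof}
Write $f=p/q$ and cancel any real roots common to $p$ and $q$. This gives
$f\in\Pi_d/\tilde q$, where $\tilde q\in\Pi_d$ is real,
$\Pi_{d-1}/\tilde q\subseteq\Pi_{k-1}/q$, and $\tilde q(X^HAX)$ is invertible
whenever $f_X$ is defined.

Let $X_i:=[V_i\ Q_{i+1}\ \cdots\ Q_\ell]$, so that $X_1=\mat Q_{k+\ell m}$ and
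$X_\ell=V_\ell$. For $i=1,\dots,\ell-1$ in turn, apply
Proposition~\ref{prop:compression} to $\tilde q$ with $V=V_i$, $U=U_i$ and
$W=[Q_{i+1}\ \cdots\ Q_\ell]$. Then $[V\ W]=X_i$ and $[VU\ W]=X_{i+1}$.
Assumption (b) holds by \eqref{eqn:coupling} and the choice of $U_i$.
Assumption (a) holds for $V_i$, $V_iU_i$ and $X_1$ because $\vec y_\ell$ and
$\widehat{\vec y}_\ell$ are defined, and each application passes it from $X_i$
to $X_{i+1}$. We obtain
\begin{equation*}
  f_{X_i}-f_{X_{i+1}}=f_{V_i}-f_{V_iU_i},\qquad 1\le i<\ell .
\end{equation*}
Adding these identities, multiplying by $\vec b$ and using
\eqref{eqn:closed-form} gives $\widehat{\vec y}_\ell=\vec y_\ell$.
\end{proof}

The bound for other functions follows by linearity.

\begin{proposition}\label{prop:bound}
Under the assumptions of Section~\ref{sec:algorithm}, let $f$ be bounded on
$\W(A)$ and put $\varepsilon:=\inf_{r\in\Pi_k/q}\norm{f-r}_{\W(A)}$. Then, for
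$1\le\ell\le s$,
\begin{equation}\label{eqn:bound}
  \norm{\widehat{\vec y}_\ell-\vec y_\ell}_2
  \le2\varepsilon\sum_{i=1}^{\ell}\norm{\vec v_i}_2
  \le2\ell\,\norm{\vec b}_2\,\varepsilon .
\end{equation}
In particular, \eqref{eqn:CS-bound} holds.
\end{proposition}

\begin{proof}
Let $r\in\Pi_k/q$ have no pole in $\W(A)$, and put $g:=f-r$. The bases $V_i$
and $U_i$ do not depend on the function, so \eqref{eqn:closed-form} and
Proposition~\ref{prop:exact} give
\begin{equation*}
  \widehat{\vec y}_\ell-\vec y_\ell
  =g_{\mat Q_{k+\ell m}}\vec b-\sum_{i=1}^{\ell}g_{V_i}\vec b
  +\sum_{i=1}^{\ell-1}g_{V_iU_i}\vec b .
\end{equation*}
Each term satisfies
$\norm{g_X\vec b}_2\le\norm{g}_{\W(A)}\norm{X^H\vec b}_2$. For
$X=\mat Q_{k+\ell m}$, $V_i$ and $V_iU_i$, the last factor equals
$\norm{\vec v_1}_2$, $\norm{\vec v_i}_2$ and $\norm{\vec v_{i+1}}_2$,
respectively, and it never exceeds $\norm{\vec b}_2$. Taking the infimum over
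$r$ proves \eqref{eqn:bound}. Finally, \eqref{eqn:CS-bound} follows because
$\vec y_1=\widehat{\vec y}_1$, because $2s\le4(s-1)$ for $s\ge2$, and because
$\Pi_{k-1}/q\subseteq\Pi_k/q$.
\end{proof}

\begin{remark}
Closure under conjugation is assumed in \cite[Section~3]{CS}, although it is
not repeated in the statements of Propositions~4.1 and~4.2 there. It cannot be
dropped. Take $k=m=1$, $s=2$, infinite outer poles, the inner pole $\iu$, and
\begin{equation*}
  A=\begin{bmatrix}0&1&0\\1&0&1\\0&1&0\end{bmatrix},\qquad
  \vec b=\vec e_1,\qquad f(x)=\frac1{\iu-x}.
\end{equation*}
Then $\mat Q_3=I$ and
\begin{equation*}
  U_1=\frac1{\sqrt2}\begin{bmatrix}1\\ \iu\end{bmatrix},\qquad
  S_2=\frac1{\sqrt2}\begin{bmatrix}0&-\iu\\ \iu&0\end{bmatrix},\qquad
  \vec v_2=\frac1{\sqrt2}\begin{bmatrix}1\\0\end{bmatrix}.
\end{equation*}
The last entry of $\vec y_2$ is $-\iu/3$, whereas that of
$\widehat{\vec y}_2$ is $\iu/3$.
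\end{remark}

\subsection{Comparison with the earlier proof}

In \cite{CS}, the identity for one compression is reached through a chain of
results. The chain starts from \cite[Theorem~3.3]{BCKS21}, whose proof uses the
exactness of rational Krylov approximations
\cite[Lemma~3.2]{BCKS21} and an expansion of higher powers of resolvents.
Infinite poles need a separate argument \cite[Remark~3.4]{BCKS21}. That
theorem is then extended to larger subspaces
\cite[Propositions~2.3 and~2.5]{CS} and specialized to block matrices
\cite[Corollary~2.6]{CS}. Proposition~\ref{prop:compression} replaces the
whole chain. This is possible because the algorithm does not need general
low-rank updates. It only appends columns to a basis, and the effect of that
operation on a resolvent is given explicitly by \eqref{eqn:schur}.

The error bound is also obtained differently. In \cite{CS}, an inexact block
formula is proved first, and its errors are followed through the cycles. Here
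the rational approximant is subtracted once, at the end. The matrices
$f_{X_2},\dots,f_{X_{\ell-1}}$ therefore never have to be estimated, which
explains the smaller constant.

Several ingredients come from earlier work. The telescoping sum is a compact
form of the recursion for the remainders in \cite[Section~3]{CS}. The
reduction by partial fractions, the inclusion of numerators of degree $k$ and
the passage from exactness to a bound are as in
\cite[Theorems~3.3 and~4.5]{BCKS21}. The fact that a Galerkin projection
solves a shifted system exactly when the subspace contains the solution is the
basic step of moment matching \cite{Grimme97,Guettel13}. Our contribution is
to combine that step with \eqref{eqn:block-inverse} and with continuity in the
denominator.

\section{Conclusions}\label{sec:conclusions}

We have derived the exactness property and the error bound for the Lanczos
method with rational Krylov compression from the block inversion formula, in
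exact arithmetic and under the assumptions of \cite{CS}. The bound
\eqref{eqn:bound} can still grow with the number of cycles. For Lyapunov
equations, a different compression scheme avoids this growth \cite{CHK25}; we
make no such claim for the present algorithm.

\end{document}
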